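\documentclass[]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\normf}[1]{\left\| #1\right\|_F}
\newcommand{\Xs}{X^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Non-square matrix sensing with inexact data: \\ when spurious local minima appear, and how bad they can be}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-square matrix sensing in the factored form $X=UV^\top$, when no low-rank matrix fits the data exactly. If the restricted isometry constant satisfies $\delta<1/2$, second-order critical points are known to lie near the target $\Xs$. We find the exact noise level below which all of them are \emph{global minima}. It equals $\nu(\delta)\,\sigma_r(\Xs)$, for an explicit $\nu(\delta)\ge(1-2\delta)/\sqrt2$. For arbitrary data, we show that the residual of every second-order critical point is within a factor $1/(1-2\delta)$ of the optimum, and that no smaller factor is valid. We also obtain the best constant in the distance bound of Park, Kyrillidis, Caramanis and Sanghavi. The results hold for general smooth losses, and the last two extend, with exact constants, to overestimated ranks.
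\end{abstract}

\section{Introduction and Problem Formulation}
Given a linear map $\A:\R^{m\times n}\to\R^p$ and data $b\in\R^p$, matrix sensing asks us to solve
\begin{equation}\label{eq:rank}
\underset{X\in\R^{m\times n}}{\text{minimize}}\quad f(X):=\norm{\A(X)-b}^2\quad\text{subject to}\quad\rank(X)\le r.
\end{equation}
Typically $b=\A(\Xs)+w$, where $\Xs$ has low rank and $w$ collects the measurement noise and the modeling error. At large scale, one removes the constraint in the manner of Burer and Monteiro \cite{bm} and runs a local method on
\begin{equation}\label{eq:fact}
\underset{U\in\R^{m\times r},\ V\in\R^{n\times r}}{\text{minimize}}\quad f(UV^\top).
\end{equation}
Such a method can be expected to find a second-order critical point, so we need to know how good these points are.

Park, Kyrillidis, Caramanis and Sanghavi \cite[Theorem 2.1]{park} gave an answer under the restricted isometry property (RIP). They add a balancing term to \eqref{eq:fact} and stack $U$ and $V$ into one matrix $W$. For every second-order critical point $W$ and every balanced factorization $W^\star$ of a target $\Xs$, they prove
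\begin{equation}\label{eq:park}
\frac{1-5\delta_{2r}-544\delta_{4r}^2-1088\delta_{2r}\delta_{4r}^2}{8(40+68\delta_{2r})(1+\delta_{2r})}\normf{WW^\top-W^\star W^{\star\top}}^2\le\norm{\A(\Xs)-b}^2 .
\end{equation}
If $w=0$ and $\delta_{4r}\lesssim0.0363$, this excludes spurious local minima, that is, local minima that are not global. If $w\ne0$, a distance bound does not decide whether such minima exist, and it says little about how their objective value compares with the optimum.

\textit{Contributions:} We answer both questions with the best possible constants, for every RIP constant $\delta<1/2$.
\begin{itemize}
\item If $\norm w<\nu(\delta)\,\sigma_r(\Xs)$, then every second-order critical point is a global minimum. With any larger constant in place of $\nu(\delta)$, spurious local minima occur.
\item For every $b$, every second-order critical point satisfies
\[
\norm{\A(UV^\top)-b}\le\frac1{1-2\delta}\,\min_{\rank(X)\le r}\norm{\A(X)-b},
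\]
and local minima come arbitrarily close to this ratio.
\item We determine the largest valid constant in \eqref{eq:park}. It is at least $(1-2\delta)^2/12$.
\end{itemize}
The first statement uses RIP of order $2r+1$, and the other two use order $2r$.

\paragraph{Related work.}
The result of \cite{park} followed that of \cite{bns} for positive semidefinite (PSD) matrices. Much of the later work enlarges the admissible RIP constant. For non-square matrices, \cite{gjz} obtains $1/20$; \cite{zhu} obtains $1/5$; \cite{hlb,zbl} obtain $1/3$; and \cite{uv} obtains further bounds below $1/2$ by estimating singular values at critical points. The example of \cite{zjsl} shows that $1/2$ cannot be exceeded. For PSD targets of rank $k\le r$, \cite{zhang} proves that $\delta<1/(1+\sqrt{k/r})$ suffices, and \cite{mbls,zhang} give distance bounds under noise. The upper isometry assumption is weakened in \cite{mcrae}.

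Two papers are closest to ours. McRae and Zhang \cite{mz} prove the sharp threshold $\delta_{\rm crit}=1/(1+\sqrt{k/r})$ for non-square matrices, with an optional nuclear norm penalty that we do not consider. Without the penalty, their error bound is
\begin{equation}\label{eq:mz}
\normf{UV^\top-\Xs}\le\frac{\sqrt{r+k}\,\norm{\A^*(w)}}{\delta_{\rm crit}-\delta}.
\end{equation}
They leave open whether the denominator is sharp. They also note that \eqref{eq:mz} does not assert global optimality, which they prove when the problem without the rank constraint already has a low-rank solution.

Ha, Liu and Barber \cite{hlb} show that second-order critical points of \eqref{eq:fact} are fixed points of projected gradient descent. They deduce global optimality when $\delta<1/3$ and the gradient at the optimum is small. Using \cite{lb}, they also show that such points fit the data as well as any matrix of rank below $r(1-\delta)^2/(1+\delta)^2$. Their fixed-point lemma is our starting point, and our examples adapt the diagonal constructions of \cite{zjsl,zhang,mz}. The main new ingredients are Lemmas \ref{lem:key} and \ref{lem:noise}.

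\subsection{Assumptions and Definitions}
Throughout, $1\le k\le r<\min\{m,n\}$. We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\sigma_i$ for the $i$th largest singular value, and $x_+=\max\{x,0\}$. We allow $f$ to be any twice continuously differentiable function, and call the choice in \eqref{eq:rank} \emph{least squares}.

\begin{definition}[RIP]
Let $0<\delta<1$. The function $f$ has $(q,\delta)$-RIP if, for all $X$ and $D$ of rank at most $q$,
\[
2(1-\delta)\normf D^2\le\nabla^2f(X)[D,D]\le2(1+\delta)\normf D^2 .
\]
\end{definition}
For least squares this is the usual condition $\delta_q\le\delta$ on $\A$ \cite{rfp,cp}. We abbreviate
\[
\mu=1-\delta,\qquad L=1+\delta,\qquad\kappa=\frac L\mu,\qquad a=\frac{\kappa+1}2=\frac1\mu,\qquad c=\frac{\kappa-1}2=\frac\delta\mu ,
\]
so that $a-c=1$ and $a+c=a^2-c^2=\kappa$.

A \emph{target} $\Xs$ is any matrix of rank at most $k$; it need not have generated the data. For $q\ge k$ we measure its misfit by
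\[
\eps_q(\Xs)^2:=f(\Xs)-\inf\big\{f(M):\ \rank\,[\,\Xs\ \ M\,]\le q\big\}.
\]
For least squares with $(q,\delta)$-RIP and $w=b-\A(\Xs)$, we have
\begin{equation}\label{eq:eps}
\eps_q(\Xs)\le\norm w\qquad\text{and}\qquad\eps_q(\Xs)\le\sqrt{q/\mu}\,\norm{\A^*(w)}.
\end{equation}
The first bound holds because $f\ge0$. For the second, $D=M-\Xs$ has rank at most $q$, so $f(\Xs)-f(M)\le2\sqrt q\norm{\A^*(w)}\normf D-\mu\normf D^2$, and we maximize over $\normf D$.

We use two classical facts.
\begin{proposition}[\cite{mirsky}]\label{prop:mirsky}
Matrices $Y,Z$ of the same size satisfy $\normf{Y-Z}^2\ge\sum_i(\sigma_i(Y)-\sigma_i(Z))^2$.
\end{proposition}
\begin{proposition}[{\cite[Theorem 2.1.5]{nesterov}}]\label{prop:coco}
If $\psi$ is a convex function on a Euclidean space and $\nabla\psi$ is $\ell$-Lipschitz, then for all $x,y$,
\[
\psi(y)\ge\psi(x)+\ip{\nabla\psi(x)}{y-x}+\tfrac1{2\ell}\norm{\nabla\psi(y)-\nabla\psi(x)}^2 .
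\]
\end{proposition}

\subsection{Problem Re-formulation}
We include the balancing regularizer of \cite{tu,park}, with an arbitrary weight $\lambda\ge0$:
\begin{equation}\label{eq:F}
F(W):=f(UV^\top)+g(W),\qquad g(W):=\lambda\normf{U^\top U-V^\top V}^2,\qquad W=\begin{bmatrix}U\\V\end{bmatrix}\in\R^{(m+n)\times r}.
\end{equation}
The choice $\lambda=0$ gives \eqref{eq:fact}, and $\lambda=1/4$ is the one in \cite{park}. We call $W$ \emph{critical} if $\nabla F(W)=0$, \emph{second-order critical} if also $\nabla^2F(W)\succeq0$, and \emph{balanced} if $U^\top U=V^\top V$. Every matrix of rank at most $r$ has a balanced factorization, so $\min F$ is the optimal value of \eqref{eq:rank}.

The following standard identity relates the distance in \eqref{eq:park} to the distance between products.
\begin{proposition}\label{prop:lift}
If $W$ and $W^\star$ are balanced factorizations of $X$ and $\Xs$, then
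\[
\normf{WW^\top-W^\star W^{\star\top}}^2=4\normf{X-\Xs}^2-2\normf{U^\top U^\star-V^\top V^\star}^2 .
\]
\end{proposition}
\begin{proof}
Let $\Theta=WW^\top-W^\star W^{\star\top}$ and $\Sigma=\mathrm{diag}(I_m,-I_n)$. Comparing blocks gives $\normf\Theta^2-\ip\Theta{\Sigma\Theta\Sigma}=4\normf{X-\Xs}^2$. Since $W^\top\Sigma W=W^{\star\top}\Sigma W^\star=0$, we have $\ip\Theta{\Sigma\Theta\Sigma}=-2\normf{W^\top\Sigma W^\star}^2$.
\end{proof}

\section{Main Results}
Our first theorem gives the noise level below which there are no spurious local minima. Define
\begin{equation}\label{eq:nu}
\alpha(t):=L\,\frac{2t-1-\kappa}{t^2-\kappa}\quad(a\le t\le\kappa),\qquad\qquad
\nu^2:=\max_{a\le t\le\kappa}\ \alpha(t)\Big(1-\frac{t^2}{1+\kappa}\Big).
\end{equation}
The number $\nu\ge0$ depends only on $\delta$. For $\delta<1/2$, Lemma \ref{lem:scalar} shows that
\begin{equation}\label{eq:nubounds}
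\frac{1-2\delta}{\sqrt2}\ \le\ \nu\ \le\ \sqrt{1+\delta}\cdot\frac{1-2\delta}{\sqrt2}.
\end{equation}

\begin{theorem}[No spurious local minima under noise]\label{thm:global}
Let $f$ have $(2r+1,\delta)$-RIP with $\delta<1/2$. Suppose that some $\Xs$ of rank $r$ satisfies
\begin{equation}\label{eq:snr}
\eps_{2r+1}(\Xs)<\nu\cdot\sigma_r(\Xs).
\end{equation}
Then \eqref{eq:rank} has a unique solution $\widehat X$. For every $\lambda\ge0$, every second-order critical point of $F$ is a global minimum and satisfies $UV^\top=\widehat X$. For least squares, \eqref{eq:snr} holds whenever $\norm{\A(\Xs)-b}<\nu\cdot\sigma_r(\Xs)$.
\end{theorem}

The second theorem assumes nothing about the data, and it allows the target rank $k$ to be smaller than $r$. Put
\[
s:=\min\{k,\ m-r,\ n-r\},\qquad\tau:=\sqrt{1+\frac{r-k}s},\qquad\theta:=(1-\delta)\tau-\delta .
\]
If $k=r$, then $\tau=1$ and $\theta=1-2\delta$. In general $\tau\ge\sqrt{r/k}$, with equality when $\min\{m,n\}\ge r+k$. Let $z(t)$ be the positive root of $\tau^2z^2+\kappa z=t^2$, and define
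\begin{equation}\label{eq:gamma}
\gamma:=\max_{a\le t\le\kappa}\ \alpha(t)\big(1-z(t)\big).
\end{equation}
For $\theta>0$, Lemma \ref{lem:scalar} shows that $\gamma\ge\theta^2/(2\mu\tau^2+L)$.

\begin{theorem}[Arbitrary data]\label{thm:any}
Let $f$ have $(r+k,\delta)$-RIP with $\theta>0$, and let $\lambda\ge0$. Then every second-order critical point $W$ of $F$ and every $\Xs$ of rank at most $k$ satisfy
\begin{align}
f(UV^\top)-f(\Xs)&\le\big(\theta^{-2}-1\big)_+\cdot\eps_{r+k}(\Xs)^2,\label{eq:value}\\
\gamma\cdot\normf{UV^\top-\Xs}^2&\le\eps_{r+k}(\Xs)^2.\label{eq:dist}
\end{align}
\end{theorem}

By \eqref{eq:eps} and Proposition \ref{prop:lift}, and because critical points are balanced when $\lambda>0$ (Lemma \ref{lem:opt}), we obtain the following.
\begin{corollary}\label{cor:ls}
For least squares, under the assumptions of Theorem \ref{thm:any},
\begin{equation}\label{eq:ratio}
\min\{\theta,1\}\cdot\norm{\A(UV^\top)-b}\le\norm{\A(\Xs)-b}.
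\end{equation}
If $\lambda>0$ and $W^\star$ is a balanced factorization of $\Xs$, then also
\begin{equation}\label{eq:lifted}
\frac\gamma4\normf{WW^\top-W^\star W^{\star\top}}^2\le\norm{\A(\Xs)-b}^2 .
\end{equation}
\end{corollary}

None of the three constants can be improved in any dimension, even if we consider only least squares and true local minima.
\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $m,n,r,k$, $\lambda\ge0$ and $\delta\in(0,1)$ with $\theta>0$. In each of the following cases there are a least squares problem with $(q,\delta)$-RIP for all $q$, a target $\Xs$ of rank $k$, and a local minimum $W$ of $F$, such that $w=b-\A(\Xs)$ has the stated property.
\begin{enumerate}
\item[(a)] Given $k=r$ and $\nu'>\nu$: $\ \norm w<\nu'\sigma_r(\Xs)$, and $W$ is not a global minimum.
\item[(b)] Given $\theta<\theta'<1$: $\ \norm w<\theta'\norm{\A(UV^\top)-b}$.
\item[(c)] Given $\gamma'>\gamma$: $\ \norm w^2<\gamma'\normf{UV^\top-\Xs}^2=\frac{\gamma'}4\normf{WW^\top-W^\star W^{\star\top}}^2$, for a balanced factorization $W^\star$ of $\Xs$.
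\end{enumerate}
\end{theorem}

We now specialize to the three settings discussed in \cite{park}.

\begin{remark}[Noiseless measurements]
If $w=0$, then \eqref{eq:dist} gives exact recovery for $\delta<\tau/(1+\tau)$. When $\min\{m,n\}\ge r+k$, this is the known threshold of \cite{zhang,mz}. Our contribution concerns $w\ne0$.
\end{remark}

\begin{remark}[Noisy measurements]\label{rem:noisy}
Let $k=r$. The constant in \eqref{eq:park} never exceeds $1/320$. The constant in \eqref{eq:lifted} is at least $(1-2\delta)^2/12$, and it tends to $(3-\sqrt5)/8$ as $\delta\to0$. In that limit $\gamma^{-1/2}$ is the golden ratio, in agreement with the tight bound for hard thresholding in \cite{sl}. When $\min\{m,n\}\ge2r$, the examples in Theorem \ref{thm:sharp}(c) can be chosen with
\begin{equation}\label{eq:mzsharp}
\normf{UV^\top-\Xs}\ge0.9\,\frac{\sqrt r\,\norm{\A^*(w)}}{1-2\delta}.
\end{equation}
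Hence the denominator in \eqref{eq:mz} is sharp for $k=r$, up to an absolute constant.

If $w$ has independent $N(0,\varsigma^2)$ entries, then $\norm{\A^*(w)}=O(\varsigma\sqrt{m+n})$ with high probability \cite{cp}. By \eqref{eq:eps}, Theorem \ref{thm:global} then applies once $\sigma_r(\Xs)$ exceeds a constant multiple of $\varsigma\sqrt{r(m+n)}/(1-2\delta)$. In that case every second-order critical point yields exactly the rank-$r$ maximum likelihood estimator. Theorem \ref{thm:sharp} concerns worst-case noise, and we do not claim that this condition is optimal for random noise.
\end{remark}

\begin{remark}[High-rank targets]
Let $f_q$ be the minimum of $f$ over matrices of rank at most $q$. Taking $k=r$ and an optimal $\Xs$ in \eqref{eq:value} gives
\[
f(UV^\top)-f_r\le\frac{4\delta(1-\delta)}{(1-2\delta)^2}\,(f_r-f_{2r}).
\]
So the loss from stopping at a local minimum is controlled by the gain from doubling the rank, and the factor vanishes as $\delta\to0$. This does not follow from a distance bound and the triangle inequality: even \eqref{eq:dist} would give only the residual ratio $1+\sqrt{L/\gamma}>2$.

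For $r\ge\kappa^2k$ we have $\theta\ge1$, and \eqref{eq:value} becomes the restricted optimality guarantee $f(UV^\top)\le f_k$ of \cite{lb,hlb}. Inequality \eqref{eq:ratio} gives the exact worst case over the whole range $0<\theta<1$ between that guarantee and the recovery threshold.
\end{remark}

\section{Proof of Main Results}
The optimality conditions show that the gradient of $f$ is orthogonal to $X=UV^\top$ and small compared with $\sigma_r(X)$. We then bound the misfit of $\Xs$ from below by the distance from $\Xs$ to a gradient step taken at $X$. That distance is estimated through singular values.

\subsection{Gradient and Hessian of $F$}
Write
\[
X=UV^\top,\qquad\Gamma=-\tfrac12\nabla f(X),\qquad\Delta=U^\top U-V^\top V .
\]
Then
\begin{equation}\label{eq:grad}
\nabla_UF=-2\Gamma V+4\lambda U\Delta,\qquad\nabla_VF=-2\Gamma^\top U-4\lambda V\Delta .
\end{equation}
For a direction $Z$ with blocks $Z_U,Z_V$, and with $D=Z_UV^\top+UZ_V^\top$,
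\begin{equation}\label{eq:hess}
\begin{aligned}
\nabla^2F(W)[Z,Z]={}&\nabla^2f(X)[D,D]-4\ip\Gamma{Z_UZ_V^\top}+4\lambda\ip\Delta{Z_U^\top Z_U-Z_V^\top Z_V}\\
&+2\lambda\normf{Z_U^\top U+U^\top Z_U-Z_V^\top V-V^\top Z_V}^2 .
\end{aligned}
\end{equation}

\subsection{Optimality conditions}
The next lemma collects known facts: part (a) is from \cite{zhu}, and parts (b) and (c) are essentially from \cite{hlb}. We include a proof that covers every $\lambda\ge0$.

\begin{lemma}\label{lem:opt}
Let $f$ have $(r+1,\delta)$-RIP and let $W$ be critical.
\begin{enumerate}
\item[(a)] We have $\lambda\Delta=0$, $\Gamma V=0$ and $\Gamma^\top U=0$.
\item[(b)] If $W$ is second-order critical, then $\norm\Gamma\le L\sigma_r(X)$.
\item[(c)] If $f$ has $(2r,\delta)$-RIP and $\norm\Gamma<\mu\sigma_r(X)$, then $X$ is the unique solution of \eqref{eq:rank}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:grad}, $2\lambda U^\top U\Delta=U^\top\Gamma V=-2\lambda\Delta V^\top V$. Taking the inner product with $\Delta$ gives $\lambda(\normf{U\Delta}^2+\normf{V\Delta}^2)=0$. If $\lambda>0$, then $\Delta^2=U^\top U\Delta-V^\top V\Delta=0$, so the symmetric matrix $\Delta$ vanishes. The other two claims now follow from \eqref{eq:grad}.

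(b) Assume $\Gamma\ne0$, and let $u,v$ be top left and right singular vectors of $\Gamma$. By (a), $U^\top u=0$ and $V^\top v=0$. Take $Z_U=up_U^\top$ and $Z_V=vp_V^\top$ with $p_U,p_V\in\R^r$. Both terms with $\lambda$ in \eqref{eq:hess} vanish, and $D$ is a sum of two orthogonal matrices of rank at most one. Hence, at any critical point,
\begin{equation}\label{eq:test}
\nabla^2F(W)[Z,Z]\le2L\big(\norm{Vp_U}^2+\norm{Up_V}^2\big)-4\norm\Gamma\,p_U^\top p_V .
\end{equation}
If $Up_V=0$ for some $p_V\ne0$, then a small positive multiple $p_U$ of $p_V$ makes the right side negative. The same argument applies to $V$. So $U$, $V$ and $X$ have rank $r$. Let $u_r,v_r$ be the $r$th singular vectors of $X$, and choose $p_U=U^\top u_r$ and $p_V=V^\top v_r$. Then \eqref{eq:test} gives $0\le4L\sigma_r(X)^2-4\norm\Gamma\sigma_r(X)$.

(c) If $\rank(Y)\le r$, RIP along the segment from $X$ to $Y$ gives
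\[
f(Y)-f(X)\ge-2\ip\Gamma{Y-X}+\mu\normf{Y-X}^2=\mu\Big(\normf{X+\Gamma/\mu-Y}^2-\normf{\Gamma/\mu}^2\Big).
\]
By (a), $X$ and $\Gamma$ have orthogonal column spaces and orthogonal row spaces. Since $\norm{\Gamma/\mu}<\sigma_r(X)$, the unique best rank-$r$ approximation of $X+\Gamma/\mu$ is $X$. So the right side is positive unless $Y=X$.
\end{proof}

\paragraph{Restriction to a subspace.}
Let $W$ be critical and let $f$ have $(q,\delta)$-RIP with $q>r$. Let $S\subseteq\R^m$ be a subspace of dimension at most $q$ that contains the columns of $X$ and $\Xs$, and let $P_S$ be its orthogonal projector. Denote by $\mathcal S$ the linear space of $m\times n$ matrices with columns in $S$. All of these have rank at most $q$, so the Hessian of $f|_{\mathcal S}$ lies between $2\mu I$ and $2LI$ everywhere. Put
\[
f_S:=\min_{\mathcal S}f,\qquad E:=\Xs-X,\qquad N:=P_S\Gamma/L .
\]
The gradient of $f|_{\mathcal S}$ at $X$ is $-2LN$. By the definition of $\eps_q$ and Lemma \ref{lem:opt}(a),
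\begin{equation}\label{eq:setup}
f(\Xs)-f_S\le\eps_q(\Xs)^2,\qquad X^\top N=0,\qquad NX^\top=0 .
\end{equation}
Both main theorems rest on the following lemma, which we prove in Section \ref{sec:key}.

\begin{lemma}\label{lem:key}
For every $t\in[a,\kappa]$,
\begin{equation}\label{eq:key1}
f(\Xs)-f_S\ge\alpha(t)\Big(\normf{E-tN}^2-(t^2-\kappa)\normf N^2\Big).
\end{equation}
For every $\vartheta\in(0,1]$,
\begin{equation}\label{eq:key2}
f(\Xs)-f_S-\vartheta^2\big(f(X)-f_S\big)\ge\frac{L\vartheta}{c+a\vartheta}\Big(\normf{E-(a+c\vartheta)N}^2-(c+a\vartheta)^2\normf N^2\Big).
\end{equation}
\end{lemma}

\paragraph{Singular values after a gradient step.}
Note that $E-tN=\Xs-(X+tN)$. Let $x_i=\sigma_{r+1-i}(X)$ for $1\le i\le r$, and let $h_i=\sigma_i(N)$. Thus the $x_i$ are nondecreasing and the $h_i$ are nonincreasing. By \eqref{eq:setup}, for $t>0$ the nonzero singular values of $X+tN$ are those of $X$ together with those of $tN$. For all $i,j\le r$ we have $\min\{x_i,th_i\}\le\max\{x_j,th_j\}$: compare $x_i$ with $x_j$ if $i\le j$, and $h_i$ with $h_j$ otherwise. Therefore, up to order and zeros,
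\begin{equation}\label{eq:split}
\begin{aligned}
&\text{the $r$ largest singular values of $X+tN$ are }\max\{x_i,th_i\}\ \ (i\le r),\\
&\text{and the others are }\min\{x_i,th_i\}\ \ (i\le r)\ \text{ and }\ th_i\ \ (i>r).
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{thm:global}}
We need some facts about the constants. They are proved in Section \ref{sec:scalar}.
\begin{lemma}\label{lem:scalar}
If $\theta>0$, then $\gamma\ge\theta^2/(2\mu\tau^2+L)$. If $k=r$ and $\delta<1/2$, then $\gamma\le\nu^2$ and \eqref{eq:nubounds} holds. In that case the maximum in \eqref{eq:nu} is attained at a point $t_0\in(a,\kappa)$, and $\beta:=t_0^2-\kappa$ satisfies
\begin{equation}\label{eq:t0}
\beta^2=(t_0-1)(\kappa-t_0),\qquad0<\beta\le c<1,\qquad\nu^2=\frac{L(1-\beta)^2}{t_0(1+\kappa)} .
\end{equation}
\end{lemma}

Put $\sigma=\sigma_r(\Xs)$ and $\rho=\sqrt{(1-\beta)/(1+\kappa)}$, so that $\nu^2=\alpha(t_0)\rho^2$. Parts (b) and (c) of Lemma \ref{lem:opt} leave open the range $\mu\sigma_r(X)\le\norm\Gamma\le L\sigma_r(X)$. The next lemma shows that a critical point in this range forces a large misfit. We also allow larger gradients, for use in Section \ref{sec:saddle}.

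\begin{lemma}\label{lem:noise}
Let $f$ have $(2r+1,\delta)$-RIP with $\delta<1/2$, and let $\rank(\Xs)=r$. Let $W$ be critical with $\norm\Gamma\ge\mu\sigma_r(X)$, and put $\eta=(\norm\Gamma/L-\sigma_r(X))_+$. Then
\[
\eps_{2r+1}(\Xs)^2\ge\alpha(t_0)\,\phi_0,\qquad\text{where}\quad\phi_0:=\rho^2\sigma^2-\frac{2\sigma\eta}{\sqrt{1+\kappa}} .
\]
\end{lemma}
\begin{proof}
We may assume $\phi_0\ge0$. Write $t=t_0$. Let $S$ be spanned by the columns of $X$ and $\Xs$ and a top left singular vector of $\Gamma$. Then $\dim S\le2r+1$ and $h_1=\norm\Gamma/L$. It follows that $x_1\le\kappa h_1$, and that $x_i\ge x_1\ge h_1-\eta\ge h_i-\eta$ for all $i\le r$.

For $x,h\ge0$ define
\[
\phi(x,h):=\big(\sigma-\max\{x,th\}\big)_+^2+\min\{x,th\}^2-\beta h^2 .
\]
The first $r$ singular values of $\Xs$ are at least $\sigma$, and the others vanish. So Proposition \ref{prop:mirsky} and \eqref{eq:split} give
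\[
\normf{E-tN}^2-\beta\normf N^2\ge\sum_{i\le r}\phi(x_i,h_i)+\kappa\sum_{i>r}h_i^2 .
\]
By \eqref{eq:setup} and \eqref{eq:key1}, it suffices to show that $\sum_{i\le r}\phi(x_i,h_i)\ge\phi_0$. This follows from two claims:
\begin{enumerate}
\item[(A)] If $x\ge h$, then $\phi(x,h)\ge0$.
\item[(B)] If $h-\eta\le x\le\kappa h$, then $\phi(x,h)\ge\phi_0$.
\end{enumerate}
Indeed, (B) applies to the first term, and one of (A) and (B) applies to each of the others.

Claim (A) holds because $t\ge1$ and $\beta<1$. For (B), define $\ell(h)\ge0$ by $\ell(h)^2=(\sigma-th)_+^2+(1-\beta)h^2$. By the Cauchy--Schwarz inequality,
\[
\sigma\le(\sigma-th)_++th\le\Big(1+\frac{t^2}{1-\beta}\Big)^{1/2}\ell(h)=\frac{\ell(h)}\rho\qquad\text{for all }h\ge0 .
\]
Suppose first that $x\le th$. We have $x^2\ge h^2-2h(h-x)\ge h^2-2\eta h$ and $h\le\ell(h)/\sqrt{1-\beta}$. Hence
\[
\phi(x,h)\ge\ell(h)^2-2\eta h\ge\ell(h)\Big(\ell(h)-\frac{2\eta}{\sqrt{1-\beta}}\Big)\ge\rho\sigma\Big(\rho\sigma-\frac{2\eta}{\sqrt{1-\beta}}\Big)=\phi_0 ,
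\]
where the last inequality uses $\phi_0\ge0$. Suppose next that $th<x\le\kappa h$. Since $t^2\ge\kappa$, we have $(x/t)^2\le\kappa h^2$, and so
\[
\phi(x,h)=(\sigma-x)_+^2+\kappa h^2\ge\ell(x/t)^2\ge\rho^2\sigma^2\ge\phi_0 .\qedhere
\]
\end{proof}

Now let $W$ be second-order critical. Then $\eta=0$ by Lemma \ref{lem:opt}(b). If $\norm\Gamma\ge\mu\sigma_r(X)$, Lemma \ref{lem:noise} gives $\eps_{2r+1}(\Xs)\ge\nu\sigma$, which contradicts \eqref{eq:snr}. So $\norm\Gamma<\mu\sigma_r(X)$, and $X$ is the unique solution of \eqref{eq:rank} by Lemma \ref{lem:opt}(c). Since $g(W)=0$, the point $W$ is a global minimum of $F$.

It remains to note that a second-order critical point exists. RIP along rays from the origin makes $f$ coercive on the closed set of matrices of rank at most $r$. So \eqref{eq:rank} has a solution, and a balanced factorization of it minimizes $F$. \qed

\subsubsection{Proof of Lemma \ref{lem:scalar}}\label{sec:scalar}
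Since $\theta=\mu(\tau-c)$, we have $c<\tau$. Put $\chi(t)=\sqrt{(t-1)(\kappa-t)}\le c$. The function $t^2-\kappa-\tau\chi(t)$ is strictly increasing on $[a,\kappa]$. It equals $c^2-\tau c<0$ at $a$ and is positive at $\kappa$. Let $t_0$ be its zero and put $\chi_0=\chi(t_0)$. The identity
\begin{equation}\label{eq:id}
t(2t-1-\kappa)=t^2-\kappa-\chi(t)^2
\end{equation}
gives $\alpha(t_0)=L(\tau-\chi_0)/(\tau t_0)$. Also $\tau^2+\kappa-t_0^2=\tau(\tau-\chi_0)>0$. Therefore
\begin{equation}\label{eq:low}
\alpha(t_0)(\tau^2+\kappa-t_0^2)=\frac{L(\tau-\chi_0)^2}{t_0}\ge\mu(\tau-c)^2=\frac{\theta^2}\mu .
\end{equation}
The equation for $z=z(t)$ can be written as
\begin{equation}\label{eq:z}
1-z=\frac{\tau^2+\kappa-t^2}{\tau^2(1+z)+\kappa}.
\end{equation}
Thus $z(t_0)<1$, and \eqref{eq:low} gives $\gamma\ge\theta^2/(2\mu\tau^2+L)$.

Now let $\tau=1$. Then \eqref{eq:z} gives $\gamma\le\nu^2$. With $B=t^2-\kappa$, the function maximized in \eqref{eq:nu} is $\frac L{1+\kappa}\cdot2(t-a)(1-B)/B$. By \eqref{eq:id}, its derivative is $\frac{2L}{(1+\kappa)B^2}(\chi(t)^2-B^2)$. So the maximum is attained at $t_0$, where $B=\beta=\chi_0$. Now \eqref{eq:low} and $\mu(1+\kappa)=2$ give \eqref{eq:t0} and $\nu^2\ge\theta^2/2$. Finally, $\beta-c^2=t_0^2-a^2\ge2a(t_0-a)$, so
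\[
\nu^2\le\frac{L\mu^2}2\cdot\frac{(\beta-c^2)(1-\beta)}\beta=\frac{L\mu^2}2\Big(1+c^2-\beta-\frac{c^2}\beta\Big)\le\frac{L\mu^2(1-c)^2}2=\frac{L\theta^2}2 .
\]
This proves \eqref{eq:nubounds}. \qed

\subsubsection{Proof of Lemma \ref{lem:key}}\label{sec:key}
We take a weighted sum of instances of Proposition \ref{prop:coco}, a device familiar from the performance estimation of first-order methods \cite{thg}. Let $M$ minimize $f$ on $\mathcal S$, and define
\[
\psi(D):=\frac{f(M+D)-f_S}\mu-\normf D^2\qquad(D\in\mathcal S).
\]
Then $0\preceq\nabla^2\psi\preceq4cI$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Put $P=X-M$ and $J=P+\kappa N$, so that $\nabla\psi(P)=-2J$. Define $J'$ by $\nabla\psi(P+E)=-2J'$. Proposition \ref{prop:coco} gives
\[
\psi(P+E)\ge\psi(P)-2\ip JE+\frac{\normf{J'-J}^2}{2c},\qquad\psi(P+E)\ge\frac{\normf{J'}^2}{2c},\qquad\psi(P)\ge\frac{\normf J^2}{2c}.
\]
Let $0\le\omega\le\vartheta\le1$ with $\omega<1$. Add these inequalities with weights $\vartheta$, $1-\vartheta$ and $\vartheta-\omega$. Using $\vartheta\normf{J'-J}^2+(1-\vartheta)\normf{J'}^2\ge\vartheta(1-\vartheta)\normf J^2$, we get
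\[
\psi(P+E)-\omega\psi(P)\ge-2\vartheta\ip JE+\frac{2\vartheta-\vartheta^2-\omega}{2c}\normf J^2 .
\]
Write $\Phi=f(\Xs)-f_S-\omega(f(X)-f_S)$ and $d=1-\omega+(2\vartheta-\vartheta^2-\omega)/(2c)>0$. Add $\normf{P+E}^2-\omega\normf P^2$ to both sides and substitute $P=J-\kappa N$. This gives
\begin{align}
\frac\Phi\mu&\ge d\normf J^2+2\ip J{(1-\vartheta)E-(1-\omega)\kappa N}+\normf{E-\kappa N}^2-\omega\kappa^2\normf N^2\nonumber\\
&\ge\normf{E-\kappa N}^2-\omega\kappa^2\normf N^2-\frac1d\normf{(1-\vartheta)E-(1-\omega)\kappa N}^2,\label{eq:master}
\end{align}
where the second step minimizes over $J$.

\paragraph{Proof of \eqref{eq:key1}.}
Put $\xi=(\kappa-t)/(t-1)\in[0,1]$. Then
\begin{equation}\label{eq:xi}
t=\frac{\kappa+\xi}{1+\xi},\qquad\alpha(t)=L\,\frac{1-\xi^2}{\kappa-\xi^2}.
\end{equation}
Choose $\omega=0$ and $\vartheta=1-\xi$, so that $d=(\kappa-\xi^2)/(\kappa-1)$. The right side of \eqref{eq:master} expands to
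\[
\frac{\kappa(1-\xi^2)}{\kappa-\xi^2}\Big(\normf E^2-2\,\frac{\kappa+\xi}{1+\xi}\ip EN+\kappa\normf N^2\Big).
\]
Multiplying by $\mu$ gives \eqref{eq:key1}.

\paragraph{Proof of \eqref{eq:key2}.}
By continuity we may assume $\vartheta<1$. Choose $\omega=\vartheta^2$, so that $d=(1-\vartheta)(c+a\vartheta)/c$. The right side of \eqref{eq:master} expands to
\[
\frac{\kappa\vartheta}{c+a\vartheta}\Big(\normf E^2-2(a+c\vartheta)\ip EN+\kappa(1-\vartheta^2)\normf N^2\Big).
\]
Since $\kappa(1-\vartheta^2)=(a+c\vartheta)^2-(c+a\vartheta)^2$, this gives \eqref{eq:key2}. \qed

\subsection{Proof of Theorem \ref{thm:any}}
Let $S$ be spanned by the columns of $X$ and $\Xs$, so that $\dim S\le r+k$. We first show that
\begin{equation}\label{eq:ray}
\normf{E-tN}\ge\tau\normf N\qquad\text{for all }t\ge1 .
\end{equation}
This is a variant of the relative concavity bound for hard thresholding in \cite{lb}. Assume $N\ne0$. Lemma \ref{lem:opt}(b) gives $0<h_1\le x_1$, so $\rank(X)=r$. The columns of $N$ lie in $S$ and are orthogonal to those of $X$, and the rows of $N$ are orthogonal to those of $X$. Hence $\rank(N)\le s$, and $x_1^2\ge\normf N^2/s$. By Proposition \ref{prop:mirsky} and \eqref{eq:split},
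\[
\normf{E-tN}^2\ge\sum_{i>k}\sigma_i(X+tN)^2\ge(r-k)x_1^2+\sum_{i\le r}\min\{x_i,th_i\}^2\ge\Big(\frac{r-k}s+1\Big)\normf N^2 ,
\]
which is \eqref{eq:ray}.

\paragraph{Objective value.}
Take $\vartheta=\min\{\theta,1\}$. Then $c+a\vartheta\le c+a\theta=\tau$ and $a+c\vartheta\ge1$. By \eqref{eq:ray}, the right side of \eqref{eq:key2} is nonnegative. Therefore
\[
f(X)-f(\Xs)\le(\vartheta^{-2}-1)\big(f(\Xs)-f_S\big),
\]
and \eqref{eq:value} follows from \eqref{eq:setup}.

\paragraph{Distance.}
Fix $t\in[a,\kappa]$ and let $z=z(t)$. Since $t^2/z-\tau^2z=\kappa$, we have the identity
\begin{equation}\label{eq:zid}
\normf{E-tN}^2-(t^2-\kappa)\normf N^2=(1-z)\normf E^2+z\Big(\normf{E-\tfrac tzN}^2-\tau^2\normf N^2\Big).
\end{equation}
Also $t/z\ge\tau\ge1$, so the last bracket is nonnegative by \eqref{eq:ray}. Now \eqref{eq:setup} and \eqref{eq:key1} give $\eps_{r+k}(\Xs)^2\ge\alpha(t)(1-z)\normf E^2$. Maximizing over $t$ proves \eqref{eq:dist}. \qed

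\subsection{Proof of Theorem \ref{thm:sharp}}
All three examples come from one construction. Its parameters are a symmetric $2\times2$ matrix $K$ with eigenvalues $1$ and $\kappa$, a number $y>0$, and a number $\zeta\in(0,1)$ that will tend to $1$. Put $H=LK^{-1}$, which has eigenvalues $L$ and $\mu$.

\paragraph{The construction.}
Let $j=1$ in case (a), and $j=s$ in cases (b) and (c). In all cases $\tau^2j=r-k+j$ and $r+j\le\min\{m,n\}$. Split the first $r+j$ diagonal positions of an $m\times n$ matrix into consecutive groups of sizes $k-j$, $r-k+j$ and $j$. Let $\Pi_0,\Pi_1,\Pi_2$ be their $0/1$ indicator matrices. Then $B_1=\Pi_1/(\tau\sqrt j)$ and $B_2=\Pi_2/\sqrt j$ are orthonormal.

Let $\mathcal H$ be the self-adjoint operator on $\R^{m\times n}$ that has matrix $H$ on the span of $B_1,B_2$ and is multiplication by $L$ on the orthogonal complement. With $\Lambda=\max\{1,y\}$, set
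\[
\A=\mathrm{vec}\circ\mathcal H^{1/2},\qquad X=\Lambda\Pi_0+\tau B_1,\qquad\Xs=\Lambda\Pi_0+yB_2,\qquad b=\A\big(X+\zeta L\mathcal H^{-1}B_2\big).
\]
This problem has $(q,\delta)$-RIP for all $q$. Moreover $\rank(\Xs)=k$, $\rank(X)=r$ and $\sigma_r(X)=1/\sqrt j$. Write $v=(-\tau,y)^\top$, and let $e_1,e_2$ be the standard basis of $\R^2$. Then $\normf{X-\Xs}=\norm v$, and as $\zeta\to1$,
\begin{equation}\label{eq:limits}
f(X)\to LK_{22},\qquad\norm w^2=f(\Xs)\to(v-Ke_2)^\top H(v-Ke_2).
\end{equation}

\paragraph{Local minimality.}
Suppose that $\rank(X+D)\le r$ and $\norm D\le(1-\zeta)/\sqrt j$. Partition all matrices after the first $r$ rows and columns. The block $X_{11}+D_{11}$ has smallest singular value at least $\zeta/\sqrt j$, so the rank condition forces $D_{22}=D_{21}(X_{11}+D_{11})^{-1}D_{12}$. The nuclear norm of $D_{22}$ is therefore at most $(\sqrt j/\zeta)\normf{D_{21}}\normf{D_{12}}$, while $\norm{B_2}=1/\sqrt j$. The operator $\mathcal H$ is positive definite and acts on the off-diagonal blocks as multiplication by $L$. Hence
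\[
f(X+D)-f(X)=\ip D{\mathcal HD}-2\zeta L\ip{B_2}D\ge L\big(\normf{D_{12}}-\normf{D_{21}}\big)^2\ge0 .
\]
Since $g\ge0$, every balanced factorization $W$ of $X$ is a local minimum of $F$.

Both $X$ and $\Xs$ are diagonal with nonnegative entries. We may thus choose $U$ and $V$ equal up to additional zero rows, and likewise $U^\star$ and $V^\star$. Proposition \ref{prop:lift} then gives $\normf{WW^\top-W^\star W^{\star\top}}^2=4\normf{X-\Xs}^2$. It remains to choose $K$ and $y$, and to take $\zeta$ close to $1$.

\paragraph{Case (a).}
Here $\tau=1$. With $t_0$ and $\beta$ from Lemma \ref{lem:scalar}, take
\[
K=\begin{bmatrix}1+\kappa-t_0&-\beta\\-\beta&t_0\end{bmatrix},\qquad y=\frac{1+\kappa}{t_0}.
\]
By \eqref{eq:t0}, $t_0(1+\kappa-t_0)=\kappa+\beta^2$. So $K$ has trace $1+\kappa$ and determinant $\kappa$, as required. We have $v-Ke_2=(1-\beta)(-1,1/t_0)^\top$, and \eqref{eq:limits} gives
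\[
\norm w^2\to\frac{L(1-\beta)^2}{\kappa t_0^3}\big(t_0^4-2\beta t_0^2+\beta^2+\kappa\big)=\frac{L(1-\beta)^2(1+\kappa)}{t_0^3}=\nu^2y^2 .
\]
Here we used $t_0^2-\beta=\kappa$. Since $\sigma_r(\Xs)=y$, the bound on $w$ holds for $\zeta$ near $1$. For the rank-$r$ matrix $X'=\Lambda\Pi_0+t_0B_2$, the formula in \eqref{eq:limits} gives $f(X')\to(1-\beta)^2H_{11}<L$. On the other hand $f(X)\to Lt_0>L$. So $W$ is not a global minimum.

\paragraph{Case (b).}
Take
\[
K=\begin{bmatrix}a&-c\\-c&a\end{bmatrix},\qquad y=a+c\theta .
\]
Since $\tau=c+a\theta$, we have $v-Ke_2=-\theta Ke_1$. By \eqref{eq:limits}, $f(X)\to La$ and $\norm w^2\to\theta^2La$.

\paragraph{Case (c).}
For $t\in[a,\kappa)$, let $\xi=(\kappa-t)/(t-1)$ and $y=t/z(t)\ge1$. The product $(y-\xi)(\kappa/\xi-y)$ is continuous in $t$. At $t=a$ it equals $(y-1)(\kappa-y)\le c^2<\tau^2$, and it tends to $+\infty$ as $t\to\kappa$. Fix a $t$ at which it equals $\tau^2$. Then
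\[
\Xi=\begin{bmatrix}\xi+\kappa/\xi-y&-\tau\\-\tau&y\end{bmatrix}
\]
has eigenvalues $\xi$ and $\kappa/\xi$, and $\Xi e_2=v$. Let $K$ have the same eigenvectors, with eigenvalues $1$ and $\kappa$ respectively. We claim that
\[
(\Xi-K)H(\Xi-K)=\alpha(t)\big(\Xi^2-2t\Xi+\kappa I\big).
\]
On the first eigenvector this reads $L(1-\xi)^2=\alpha(t)(\xi^2-2t\xi+\kappa)$, which follows from \eqref{eq:xi}. On the second it is the same identity multiplied by $\kappa/\xi^2$. Now use \eqref{eq:limits}, and then \eqref{eq:zid} with $v,e_2$ in place of $E,N$. Since $\norm{v-ye_2}=\tau$, we get
\[
\norm w^2\to\alpha(t)\big(\norm v^2-2ty+\kappa\big)=\alpha(t)\big(1-z(t)\big)\norm v^2\le\gamma\normf{X-\Xs}^2 .
\]
This proves (c). \qed

\medskip
To obtain \eqref{eq:mzsharp}, take $k=r=j$ in case (c). The matrix $\A^*(w)$ lies in the span of $B_1$ and $B_2$, so $\sqrt r\norm{\A^*(w)}\le\normf{\A^*(w)}\le\sqrt L\norm w$. By Lemma \ref{lem:scalar}, $\sqrt{L\gamma}\le L(1-2\delta)/\sqrt2<(1-2\delta)/0.9$. Hence \eqref{eq:mzsharp} holds for $\zeta$ near $1$.

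\section{Do Saddle Points Stay Strict Under Noise?}\label{sec:saddle}
Under \eqref{eq:snr}, every critical point that is not a global minimum has a direction of negative curvature. This is the strict saddle property, which \cite{lee} uses to show that randomly initialized gradient descent avoids such points. For noiseless data and $\delta_{4r}\le1/100$, \cite{park} shows that the negative curvature is at least of order $\sigma_r(\Xs)$. Lemma \ref{lem:noise} yields an explicit bound for all $\delta<1/2$ and all noise levels below the threshold.

\begin{theorem}\label{thm:saddle}
Under the assumptions of Theorem \ref{thm:global}, let $\lambda>0$ and let $W$ be a critical point of $F$ with $UV^\top\ne\widehat X$. Then
\[
\lambda_{\min}\big(\nabla^2F(W)\big)\le-\frac{1-2\delta}{\sqrt2}\left(1-\frac{\eps_{2r+1}(\Xs)^2}{\nu^2\,\sigma_r(\Xs)^2}\right)\sigma_r(\Xs).
\]
\end{theorem}
\begin{proof}
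Write $\eps=\eps_{2r+1}(\Xs)$ and $\sigma=\sigma_r(\Xs)$. By Lemma \ref{lem:opt}(c), $\norm\Gamma\ge\mu\sigma_r(X)$. Lemma \ref{lem:noise} and $\nu^2=\alpha(t_0)\rho^2$ then give
\[
\eta\ge\frac{\sqrt{1+\kappa}}2\,\rho^2\sigma\Big(1-\frac{\eps^2}{\nu^2\sigma^2}\Big)>0 .
\]
In particular $\Gamma\ne0$ and $\eta=\norm\Gamma/L-\sigma_r(X)$. Since $W$ is balanced, the eigenvalues of $U^\top U=V^\top V$ are $\sigma_1(X),\dots,\sigma_r(X)$. In \eqref{eq:test}, let $p_U=p_V$ be a unit eigenvector for $\sigma_r(X)$. Then $\normf Z^2=2$ and
\[
\nabla^2F(W)[Z,Z]\le4L\sigma_r(X)-4\norm\Gamma=-4L\eta .
\]
So $\lambda_{\min}(\nabla^2F(W))\le-2L\eta$. The theorem follows from $L\sqrt{1+\kappa}\ge\sqrt2$ and $\rho^2\ge(1-c)/(1+\kappa)=(1-2\delta)/2$.
\end{proof}

\end{document}
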